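\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\ucbo}{\texttt{CO-UCB}\xspace}
\newcommand{\AAE}{\texttt{CO-AAE}\xspace}
\newcommand{\CI}{\mathtt{CI}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\tD}{\tilde{\Delta}}

\begin{document}

\title{A Short Regret Analysis for Distributed Bandits\\ with Heterogeneous Agents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the cooperative bandit problem of Yang, Chen, Hajiesmaili, Lui and Towsley, in which agents have different arm sets, act at different rates, and share rewards over links with different delays. Their main theorem bounds the regret of the \ucbo algorithm by $O(\sum_{i:\tD_i>0}\log T/\tD_i)$, where $\tD_i$ is the smallest positive gap of arm $i$ at any agent. We give a short proof of the full finite-time bound, with the leading constant improved from $6$ to $4$. The proof numbers the pulls of an arm by the time at which their rewards are sure to have reached every agent. It then needs only the sum $\sum n^{-1/2}$ and Hoeffding's lemma. The same argument applies to their elimination algorithm, \AAE, whose guarantee requires a correction when agents withhold observations.
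\end{abstract}

\section{Introduction}

In a stochastic multi-armed bandit problem, a learner loses the gap of an arm each time it pulls that arm in place of the best one. The total loss over $T$ rounds, called the regret, must grow logarithmically~\cite{lai}. Both the Upper Confidence Bound (UCB) algorithm~\cite{auer} and Active Arm Elimination (AAE)~\cite{evendar} achieve this rate. Their analyses are short because each arm has a single gap, and hence a single sample size beyond which it is unlikely to be pulled~\cite{slivkins}.

\subsection{Bandits with Heterogeneous Agents}

Yang et al.~\cite{yang} consider several agents, each of which seeks the best arm in its own subset. An arm now has a different gap at each agent. Because of delays, the agents also disagree on how often it has been observed. The main theorem of~\cite{yang}, Theorem~2 there, shows that under \ucbo the whole system nevertheless pays only one logarithmic term per arm, plus a term for the delays.

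The proof in~\cite{yang} sorts the agents by their gaps and bounds the number of pulls made by each prefix of the sorted list. It caps the delay terms with a separate single-agent result. It then turns the prefix bounds into a regret bound by an Abel transformation and an integral comparison. We know of no later simplification of this argument.

\subsection{Contributions}

First, we replace all of these steps by one deterministic counting argument (Lemma~\ref{lem:count}). Give each pull a \emph{deadline} by which every agent that owns the arm has its reward, and number the pulls of the arm in order of deadline. Once the deadline of pull number $n$ is reached, \emph{every} such agent holds at least $n$ observations. One numbering therefore serves all agents, whatever their gaps, rates and delays. Together with a standard tail estimate, this proves the theorem (Appendix~\ref{app:ucb}).

Second, we derive the explicit bound for $\delta_t=1/t$ in~\cite[Corollary~1]{yang}, including its additive constant.

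Last, we show that \AAE always pulls an arm that nearly maximizes the upper confidence bound, so it needs no separate analysis. This gives~\cite[Theorem~4]{yang}, with $16$ in place of $24$, when all observations are shared. With selective communication that statement is false as printed, and we prove a corrected version. The lower bound and the communication bounds of~\cite{yang} are separate results that we do not revisit.

We note that several of our ingredients are known. The split of an unlikely pull into two confidence failures goes back to Auer et al.~\cite{auer}. Arms with several gaps occur in sleeping bandits~\cite{kleinberg}. Charging the $n$th pull an amount of order $n^{-1/2}$ is standard without delays; see Wang and Chen~\cite{wangchen}. Paying additively for outstanding feedback follows Joulani et al.~\cite{joulani}. The closest multi-agent argument is that of Chen et al.~\cite{chen}, who count the pulls made after the total count crosses a threshold; there, all agents have the same gaps and so share one threshold. Our addition is the deadline numbering, which lets the $n^{-1/2}$ charge work for agents that hold different data. Later papers on local arm sets study other algorithms~\cite{wangfree,makridis}, and~\cite{wangfree} also revises the lower bound of~\cite{yang}.

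\section{Model and Preliminaries}

\subsection{System Model}

There are agents $\cA=\{1,\dots,M\}$ and arms $\cK=\{1,\dots,K\}$. Each pull of arm $i$ returns a fresh, independent Bernoulli reward with mean $\mu(i)$. Agent $j$ owns a set $\cK_j\subseteq\cK$ of $K_j$ arms. It pulls one of them at each of its \emph{decision rounds} $t=l\omega_j$, where $\omega_j$ is a positive integer and $1\le l\le N_j:=\lfloor T/\omega_j\rfloor$. Its action rate is $\theta_j:=1/\omega_j$.

Delays are deterministic. A reward that $j$ sends to $j'$ in round $s$ can be used from round $s+\max\{d_{j,j'},1\}$ on, and $j$ itself can use it from round $s+1$ on. Let $d_j$ be the least positive multiple of $\omega_j$ that is at least $\max_{j'}d_{j,j'}$. The integer $d_j\theta_j$ bounds the number of rewards of $j$ that are outstanding at one time.

\subsection{Performance Metrics}

Let $i_j^*$ be a best arm in $\cK_j$. A pull of arm $i$ by agent $j$ has \emph{gap} $\Delta_{ij}:=\mu(i_j^*)-\mu(i)\in[0,1]$, and is \emph{suboptimal} if its gap is positive. The regret $R_T$ is $\sum_j N_j\mu(i_j^*)$ minus the total reward collected. Hence $\E[R_T]$ is the expected sum of the gaps of all pulls.

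\subsection{Additional Notations}

Let $\cA_i:=\{j:i\in\cK_j\}$, $\Theta_i:=\sum_{j\in\cA_i}\theta_j$ and $\Theta:=\sum_{j\in\cA}\theta_j$. Let $\tD_i$ be the smallest positive value of $\Delta_{ij}$ over $j\in\cA_i$, or $0$ if there is none. Logarithms are natural.

\section{Algorithms}

\subsection{Confidence Interval}

Fix $\alpha>2$ and parameters $\delta_t\in(0,1]$. At a decision round $t$, agent $j$ holds $\hat n(i)\le t\Theta_i$ observations of arm $i\in\cK_j$, with average $\hat\mu(i)$. We suppress $j$ and $t$ in this notation. Put
\[
\CI(i):=\sqrt{\frac{\alpha\log\delta_t^{-1}}{2\hat n(i)}},\qquad U(i):=\hat\mu(i)+\CI(i).
\]
An unobserved arm has $\hat\mu(i)=0$ and $\CI(i)=\infty$. Ties below are broken arbitrarily.

\subsection{\ucbo: Cooperative Upper Confidence Bound Algorithm}

Agent $j$ pulls an arm $i\in\cK_j$ that maximizes $U(i)$, and sends the reward to all agents in $\cA_i$.

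\subsection{\AAE: Cooperative Active Arm Elimination Algorithm}

Agent $j$ pulls a least observed arm among its \emph{candidates}, which are determined by the test
\begin{equation}\label{eq:test}
U(i)\ge\hat\mu(k)-\CI(k).
\end{equation}
We distinguish two versions.

\paragraph{Broadcast Version}
At each decision round, the candidates are the arms $i\in\cK_j$ that satisfy~\eqref{eq:test} for all $k\in\cK_j$. Rewards are shared as in \ucbo. The regret argument of~\cite{yang} implicitly treats this version, since it accounts neither for withheld observations nor for mistakes that persist across rounds.

\paragraph{Selective Version}
Initially all local arms are candidates. At each decision round, the agent permanently removes every candidate $i$ that fails~\eqref{eq:test} for some candidate $k$, and announces the removals. If at least two candidates remain, it sends its reward to each agent whose last announced set contains the pulled arm and at least one other arm. This is the communication policy of~\cite[Algorithm~2]{yang}, with two changes of timing: arms are removed only at decision rounds, and recipients are fixed before the reward is seen.

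\section{Theoretical Results}

\subsection{An Overview of Our Results}

Let $\delta>0$ satisfy $\delta\le\delta_t$ at all decision rounds. Following~\cite{yang}, define
\begin{align*}
q_1&:=2\sum_{j\in\cA}\sum_{l=1}^{N_j}\sum_{i\in\cK_j}l\omega_j\Theta_i\,\delta_{l\omega_j}^{\alpha},
&q_2&:=\frac{2}{\alpha-2}\sum_{j\in\cA}\Theta\theta_j^{\alpha-1},\\
f_i(\delta)&:=\sum_{j\in\cA_i}\min\Big\{d_j\theta_j,\frac{2\alpha\log\delta^{-1}}{\Delta_{ij}^2}\Big\},
&g_i(\delta)&:=\sum_{j\in\cA_i}\min\Big\{d_j\theta_j,\frac{8\alpha\log\delta^{-1}}{\Delta_{ij}^2}\Big\},
\end{align*}
where a fraction with denominator zero is $+\infty$. Proofs appear in Appendix~\ref{app:proofs}.

\begin{theorem}[Expected regret of \ucbo]\label{thm:ucb}
Under \ucbo,
\[
\E[R_T]\le\sum_{i:\tD_i>0}\Big(\frac{4\alpha\log\delta^{-1}}{\tD_i}+f_i(\delta)\Big)+q_1 .
\]
\end{theorem}

This implies the bound of~\cite[Theorem~2]{yang}, namely
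\begin{equation}\label{eq:original}
\E[R_T]\le\sum_{i:\tD_i>0}\Big(\frac{6\alpha\log\delta^{-1}}{\tD_i}+q_1+f_i(\delta)\Big).
\end{equation}
(If the sum is empty, then $\E[R_T]=0$.)

\begin{corollary}\label{cor:ucb}
If $\delta_t=1/t$ and $T\ge2$, then under \ucbo,
\[
\E[R_T]\le\sum_{i:\tD_i>0}\Big(\frac{4\alpha\log T}{\tD_i}+f_i(1/T)\Big)+q_2 .
\]
\end{corollary}

\begin{theorem}[Expected regret of broadcast \AAE]\label{thm:aae}
Theorem~\ref{thm:ucb} and Corollary~\ref{cor:ucb} hold for the broadcast version of \AAE, with $16\alpha$ in place of $4\alpha$ and $g_i$ in place of $f_i$.
\end{theorem}

\begin{theorem}[Expected regret of selective \AAE]\label{thm:sel}
Under the selective version of \AAE,
\[
\E[R_T]\le\sum_{i:\tD_i>0}\Big(\frac{16\alpha\log\delta^{-1}}{\tD_i}+g_i(\delta)\Big)+(1+\Theta T)\,q_1 .
\]
\end{theorem}

With $\delta_t=\delta=T^{-3/2}$, the last term is $O(T^{3-3\alpha/2})=o(1)$. The leading term is then $\sum_i 24\alpha\log T/\tD_i$, as in~\cite[Corollary~2]{yang}.

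\subsection{Discussions}

The following remarks explain how we read the statements of~\cite{yang}. They are not used in the proofs.

\paragraph{The Parameter $\delta$}
In~\cite{yang}, $\delta$ is printed as the maximum of the $\delta_t$. It is used there as a lower bound, and is set to $1/T$ when $\delta_t=1/t$. We follow that use.

\paragraph{The Delay $d_j$}
The symbol $d_j$ is not defined in~\cite{yang}, where $d_j\theta_j$ serves as a bound on the number of outstanding observations. Our definition gives it that meaning, and the rounding cannot be dropped. Let $M$ agents share two arms with means $1$ and $0$. Take $\omega_j=T=M$, unit delays, $\alpha=3$ and $\delta_t=1/t$. Each agent acts once, without data, so $\E[R_T]\ge M/2$ for one of the two labelings of the arms. With $d_j=1$, the right side of~\eqref{eq:original} would be only $18\log M+4/M+1$. On the other hand, rounding adds at most $M$ to $f_i(\delta)$. So Theorem~\ref{thm:ucb} gives~\eqref{eq:original} even with unrounded delays as soon as $2\alpha\log\delta^{-1}\ge M$.

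\paragraph{The Constant $q_2$}
The corollary is obtained in~\cite{yang} from $q_1\le q_2$, which can fail. For $\alpha=3$ and $M$ agents that own all arms and act in every round, $q_1\ge2KM^2$ and $q_2=2M^2$. We therefore prove Corollary~\ref{cor:ucb} directly.

\paragraph{Selective Communication with $\delta_t=1/t$}
The bound $\sum_i24\alpha\log T/\tD_i+O(1)$ is false for~\cite[Algorithm~2]{yang} with $\delta_t=1/t$, whether or not removed arms may return.

Suppose that they may not, and consider one agent with two arms of means $2/3$ and $1/3$. With positive probability, independent of $T$, the first $n_0$ rewards of the better arm are all $0$ and those of the worse arm are all $1$. For a large constant $n_0$ the better arm is then removed, so the regret is linear.

Suppose that they may. Let $49$ agents with $\omega_j=1$ share two arms of means $1$ and $0$. Each agent announces the removal of the worse arm within bounded time. Returns are not announced, so sharing then stops. For large $t$, an agent pulls the worse arm whenever it holds at most $\frac{\alpha}{2}\log t$ observations of it. The regret is thus at least $24.5\alpha\log T-O(1)$.

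\section{Conclusion}

Numbering pulls by deadline handles unequal gaps, action rates and delays in a single count. It gives the regret bound of \ucbo with a smaller constant, and it extends to \AAE with little extra work. We leave open whether the factor $1+\Theta T$ in Theorem~\ref{thm:sel} can be removed when $\delta_t$ is constant.

\appendix
\section{Proofs}\label{app:proofs}

The only outside result we use is Hoeffding's lemma~\cite{hoeffding}: if $X$ takes values in $[0,1]$, then $\E\,e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$.

\subsection{A Proof of Theorem~\ref{thm:ucb}}\label{app:ucb}

Put $u:=\alpha\log\delta^{-1}$, $L:=2u$, and $m_{ij}:=\lfloor L/\Delta_{ij}^2\rfloor$ when $\Delta_{ij}>0$. At the $l$th decision round $t$ of agent $j$, we have $t\Theta_i\ge l$ for all $i\in\cK_j$. If $L<1$, then $\delta_t^\alpha\ge e^{-u}>1/2$, so $q_1$ is at least the number of pulls and the theorem is trivial. We may thus assume $L\ge1$, so that every $m_{ij}\ge1$.

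Call a suboptimal pull of arm $i$ by agent $j$ an \emph{excess} pull if it is made with $\hat n(i)\ge m_{ij}$ and is not the first decision of $j$.

\begin{lemma}\label{lem:count}
Let $\tD_i>0$. On every sample path, the gaps of the non-excess pulls of arm $i$ sum to at most
\[
\frac{2L}{\tD_i}+\sum_{j\in\cA_i:\,\Delta_{ij}>0}\Delta_{ij}\min\{d_j\theta_j,m_{ij}\}.
\]
\end{lemma}

\begin{proof}
Give a pull by agent $j$ in round $s$ the deadline $s+d_j$. Number the suboptimal pulls of arm $i$ as $1,2,\dots$ in order of deadline, breaking ties arbitrarily. Call pull number $n$ \emph{early} if $n\le m_{ij}$, where $j$ is the agent that made it. An early pull has $\Delta_{ij}\le\sqrt{L/n}$ and $n\le L/\tD_i^2$. Since $\sum_{1\le n\le x}n^{-1/2}\le2\sqrt x$, the gaps of the early pulls sum to at most $2L/\tD_i$.

Now list the non-early suboptimal pulls of $i$ by one agent $j$ in time order. After the first $m_{ij}$ of them, $j$ holds $m_{ij}$ observations of its own. Any pull after the first $d_j\theta_j$ of them occurs at or after the deadline of the first. By then $j$ holds the reward of that first pull and of every lower-numbered pull, which makes more than $m_{ij}$ observations. So every pull in the list after the first $\min\{d_j\theta_j,m_{ij}\}\ge1$ is an excess pull.
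\end{proof}

\begin{lemma}\label{lem:prob}
The probability $p_{j,t}$ that agent $j$ makes an excess pull at its decision round $t$ satisfies
\[
p_{j,t}\le t\Theta_{i_j^*}\,\delta_t^\alpha+e\,(K_j-1)\,\delta^\alpha .
\]
\end{lemma}

\begin{proof}
For $i\in\cK_j$, write $n=\hat n(i)$ and $Z=n(\hat\mu(i)-\mu(i))$. For fixed $\lambda$, the quantity $e^{\lambda Z-\lambda^2n/8}$ is a product over all pulls, taken in the order in which they are made. A pull of $i$ whose reward $x$ reaches $j$ by round $t$ contributes $e^{\lambda(x-\mu(i))-\lambda^2/8}$, and any other pull contributes $1$. Which case applies is known before $x$ is drawn, so by Hoeffding's lemma each factor has conditional mean at most $1$. Markov's inequality gives, for all real $y$,
\begin{equation}\label{eq:tail}
\Pr\big(\lambda Z-\lambda^2n/8\ge y\big)\le e^{-y}.
\end{equation}
If $n=k\ge1$ and $U(i)<\mu(i)$, then $Z<-\sqrt{ky/2}$ with $y=\alpha\log\delta_t^{-1}$. The event in~\eqref{eq:tail} then occurs for $\lambda=-\sqrt{8y/k}$. Summing over $k\le t\Theta_i$ gives
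\begin{equation}\label{eq:under}
\Pr\big(U(i)<\mu(i)\big)\le t\Theta_i\,\delta_t^\alpha .
\end{equation}

By~\eqref{eq:under}, the event $U(i_j^*)<\mu(i_j^*)$ accounts for the first term of the lemma. Outside this event, an excess pull of an arm $i$ with gap $\Delta=\Delta_{ij}$ requires $U(i)\ge U(i_j^*)\ge\mu(i)+\Delta$ and $n\ge m_{ij}$. Hence
\[
Z\ge n\Delta-\sqrt{nu/2}\qquad\text{and}\qquad n\Delta^2\ge L-1 .
\]
Take $\lambda=2\Delta$. The AM--GM inequality gives $\lambda\sqrt{nu/2}\le\lambda^2n/8+u$, so
\[
\lambda Z-\lambda^2n/8\ \ge\ n\Delta^2-u\ \ge\ u-1 .
\]
By~\eqref{eq:tail}, this has probability at most $e^{1-u}=e\,\delta^\alpha$ for each of the at most $K_j-1$ suboptimal arms.
\end{proof}

By Lemma~\ref{lem:count}, the non-excess pulls of arm $i$ cost at most $4u/\tD_i+f_i(\delta)$. Each excess pull costs at most $1$ and occurs at a round $t=l\omega_j$ with $l\ge2$. At such a round, $e\le2t\Theta_i$ for all $i\in\cK_j$, so Lemma~\ref{lem:prob} gives $p_{j,t}\le2\sum_{i\in\cK_j}t\Theta_i\delta_t^\alpha$. These bounds sum to at most $q_1$, which proves Theorem~\ref{thm:ucb}. \qed

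\subsection{A Proof of Corollary~\ref{cor:ucb}}\label{app:cor}

Take $\delta=1/T$, so that $L>1$. By Lemma~\ref{lem:count}, it suffices to show that the $p_{j,t}$ sum to at most $q_2$. At round $t$, agent $j$ holds at most $t\Theta$ observations in total. If $K_j>t\Theta$, it therefore pulls an unobserved arm, and $p_{j,t}=0$. Otherwise Lemma~\ref{lem:prob} gives $p_{j,t}\le t\Theta(t^{-\alpha}+eT^{-\alpha})$. Only agents with $N:=N_j\ge2$ contribute, and for them $T\ge N\omega_j$ gives
\[
\sum_{l=2}^{N}p_{j,l\omega_j}\le\Theta\theta_j^{\alpha-1}\Big(\sum_{l=2}^{N}l^{1-\alpha}+eN^{-\alpha}\sum_{l=2}^{N}l\Big)
\le\Theta\theta_j^{\alpha-1}\Big(\frac1{\alpha-2}+\frac{2e}{3N^{\alpha-2}}\Big).
\]
Here we used $(N^2+N-2)/2\le2N^2/3$. Since $e^x\ge ex$ and $\log N>2/3$, we have $N^{\alpha-2}\ge\frac{2e}{3}(\alpha-2)$. The last bracket is thus at most $2/(\alpha-2)$, and summing over $j$ gives $q_2$. \qed

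\subsection{A Proof of Theorem~\ref{thm:aae}}\label{app:aae}

Suppose that the agent pulls an arm $i$ with $\hat n(i)\ge1$. Every candidate $k$ has $\CI(k)\le\CI(i)$, so~\eqref{eq:test} gives
\begin{equation}\label{eq:near}
\hat\mu(i)+3\,\CI(i)\ge U(k).
\end{equation}
An arm that maximizes $U$ over $\cK_j$ is always a candidate. Hence the left side of~\eqref{eq:near} is at least $U(i_j^*)$.

Now repeat Appendix~\ref{app:ucb} with $L:=8u$. Lemma~\ref{lem:count} does not depend on how arms are chosen. In Lemma~\ref{lem:prob}, the bound on $Z$ becomes $Z\ge n\Delta-3\sqrt{nu/2}$. With $\lambda=\Delta$, the same AM--GM step gives
\[
\lambda Z-\lambda^2n/8\ \ge\ n\Delta^2/2-3u\ \ge\ u-1 ,
\]
so that lemma holds as stated. Appendix~\ref{app:cor} also applies, because \AAE pulls an unobserved arm whenever it has one. \qed

\subsection{A Proof of Theorem~\ref{thm:sel}}

Take $L:=8u$, and assume $L\ge1$ as before. Recipients are fixed before rewards are drawn, so~\eqref{eq:tail} still holds. Let $G$ be the event that $|\hat\mu(i)-\mu(i)|\le\CI(i)$ for all agents, local arms and decision rounds. By~\eqref{eq:under} and its mirror image, $\Pr(G^c)\le q_1$. There are at most $\Theta T$ pulls, so $G^c$ contributes at most $\Theta Tq_1$ to the expected sum of gaps.

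On $G$, no agent $j$ ever removes $i_j^*$. So when $j$ makes a suboptimal pull of $i$, both $i$ and $i_j^*$ have been its candidates from the start. It follows that $j$ sends this reward, and that the reward of every earlier suboptimal pull of $i$ by another agent was sent to $j$. Lemma~\ref{lem:count} uses no other communication, so it holds on $G$.

Also on $G$, inequality~\eqref{eq:near} with $k=i_j^*$ gives $\hat\mu(i)+3\,\CI(i)\ge\mu(i_j^*)$. By the computation in Appendix~\ref{app:aae}, the probability that $G$ holds and $j$ makes an excess pull at round $t$ is at most $e(K_j-1)\delta^\alpha$. These probabilities sum to at most $q_1$, as in Appendix~\ref{app:ucb}. \qed

\end{document}
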